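\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\fX}{\mathbb{X}}
\newcommand{\fY}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Ltworho}{\mathcal{L}^2_{\rho_\fX}}
\newcommand{\frho}{f_\rho}
\newcommand{\HK}{\mathcal{H}_K}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Kernel Truncated Randomized Ridge Regression:\\ A Short Proof by Varying the Labels}
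\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the excess risk bound of Jun, Cutkosky, and Orabona for Kernel Truncated Randomized Ridge Regression. The algorithm, the assumptions, and the constants are unchanged, and both the capacity-dependent and the low-noise parts of the bound are covered. The proof studies one object, the optimal value of the ridge objective as a function of the labels. Varying the last label gives the prediction error, and using the eigenfunctions of the kernel as labels gives the capacity term. Hence, a single elementary lemma bounds both the approximation and the estimation error. No determinant, matrix update formula, covariance operator, or matrix convexity is needed, and the only result we quote is Mercer's theorem.
\end{abstract}

\section{Introduction}

Let $S=\{(\bx_t,y_t)\}_{t=1}^n$ be an i.i.d.\ sample from an unknown distribution $\rho$ on $\fX\times\fY$. In least squares regression, one uses $S$ to build a predictor $f$ with small risk
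\[
\Risk(f):=\int_{\fX\times\fY}(f(\bx)-y)^2\,d\rho~.
\]
Kernel Ridge Regression (KRR) does so by minimizing the empirical risk plus a multiple of the squared norm of a Reproducing Kernel Hilbert Space (RKHS).

\citet{JunCO19} proposed to run KRR on a random number of the samples and to truncate its predictions, an algorithm they named KTR$^3$. Their main theorem yields an excess risk of order $n^{-2\beta/(2\beta+b)}$, where $\beta$ measures the regularity of the regression function and $b$ the size of the RKHS. It covers the regime $2\beta+b<1$, in which earlier analyses needed extra assumptions, and it improves when the Bayes risk is small.

Their argument is brief because it combines several separate results. It needs an identity for online KRR and a determinant formula, both from \citet{ZhdanovK13}. It then needs the concavity of the log-determinant on infinite-dimensional operators, two correspondences between spectra, and a bound on the approximation error. The elementary leave-one-out analyses that appeared later \citep{MourtadaVZ21,MourtadaR22,MourtadaVZ23} treat other estimators, and their method loses a factor when applied to this one.

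Here we show that the results listed above can be replaced by one observation and one lemma. The observation is that the optimal value of the ridge objective is a quadratic form in the labels. In particular, it is a parabola in the last label, with its vertex at the prediction of KRR. The lemma bounds the expectation of this optimal value by trying one fixed function. With the true labels, this is the usual bound on the approximation error. Our main point is that the \emph{same} lemma, with the eigenfunctions of the kernel as labels, also bounds the estimation error. So, the term responsible for the improved rate needs no tool of its own.

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:main} states the theorem and proves it in full. Section~\ref{sec:rel} compares the proof with the existing ones and says which ideas are borrowed, and Section~\ref{sec:conc} discusses its limits.

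\section{Setting and Notation: Mercer Expansion and Assumptions}
\label{sec:setting}

The setting is that of \citet{JunCO19}. The set $\fX\subset\R^d$ is compact and equals the support of the marginal $\rho_\fX$. The kernel $K$ is a Mercer kernel, that is, continuous, symmetric, and positive semidefinite. Its RKHS is $\HK$, with norm $\|\cdot\|$, and $K_t\in\R^{t\times t}$ is the Gram matrix of $\bx_1,\dots,\bx_t$. We write $\|\cdot\|_\rho$ for the norm of $\Ltworho$ and $\frho(\bx)=\E[y\mid\bx]$ for the regression function, which minimizes the risk.

\begin{assumption}[Boundedness]
\label{as:bounded}
$K(\bx,\bx)\le1$ for all $\bx\in\fX$, and $\fY=[-Y,Y]$ with $Y<\infty$.
\end{assumption}

By the reproducing property, this gives $|f(\bx)|\le\|f\|$ for all $f\in\HK$ and $\bx\in\fX$.

Let $(L_Kf)(\bx)=\int_\fX K(\bx,\bx')f(\bx')\,d\rho_\fX(\bx')$. Denote by $\lambda_j$ the \emph{positive} eigenvalues of $L_K$, counted with multiplicity, and by $\Phi_j$ corresponding continuous eigenfunctions, orthonormal in $\Ltworho$. Mercer's theorem \citep[Chapter~4]{CuckerZ07} states that the functions $\sqrt{\lambda_j}\,\Phi_j$ form an orthonormal basis of $\HK$ and that
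\begin{equation}
\label{eq:mercer}
K(\bx,\bx')=\sum_j\lambda_j\Phi_j(\bx)\Phi_j(\bx')\qquad\text{for all }\bx,\bx'\in\fX~.
\end{equation}
Integrating along the diagonal gives $\sum_j\lambda_j\le1$.

\begin{assumption}[Source Condition]
\label{as:source}
For some $0<\beta\le\frac12$ we have $\frho\in L_K^\beta(\Ltworho)$. Equivalently, $\frho=\sum_jc_j\Phi_j$ in $\Ltworho$, with $\|L_K^{-\beta}\frho\|_\rho^2:=\sum_jc_j^2\lambda_j^{-2\beta}<\infty$.
\end{assumption}

\begin{assumption}[Eigenvalue Decay]
\label{as:eigen}
For some $b\in[0,1]$ we have $\Tr[L_K^b]:=\sum_j\lambda_j^b<\infty$.
\end{assumption}

When $b=0$, we read $1/b$ as $+\infty$.

\section{The Risk of Kernel Truncated Randomized Ridge Regression}
\label{sec:main}

\begin{algorithm}[t]
\caption{KTR$^3$ \citep{JunCO19}}
\label{alg:ktr}
\begin{algorithmic}
\State \textbf{Input:} a sample $S$ of size $n$, taken in random order, and $\lambda\ge0$
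\For{$t=0,\dots,n-1$}
\State $f_t=\argmin_{f\in\HK}\ \lambda\|f\|^2+\frac1n\sum_{i=1}^t(f(\bx_i)-y_i)^2$, with ties broken by smallest norm
\EndFor
\State Draw $k$ uniformly from $\{0,\dots,n-1\}$ and output $f_{S,\lambda}=T^Y\circ f_k$
\end{algorithmic}
\end{algorithm}

The procedure is recalled in Algorithm~\ref{alg:ktr}, where $T^Y(z)=\max(-Y,\min(Y,z))$. A random reordering of an i.i.d.\ sample is again i.i.d., so we index the samples in the order used by the algorithm. The result to be proved is the following.

\begin{theorem}[{\citealp[Theorem~1]{JunCO19}}]
\label{thm:main}
Under Assumptions~\ref{as:bounded}--\ref{as:eigen}, for every $\lambda>0$,
\begin{align*}
\E[\Risk(f_{S,\lambda})]-\Risk(\frho)
\le\lambda^{2\beta}\|L_K^{-\beta}\frho\|_\rho^2
+\min\Bigg[&\frac{4Y^2\Tr[L_K^b]}{\lambda^bn}\min\left(\ln^{1-b}\left(1+\frac1\lambda\right),\frac1b\right),\\
&\frac{\lambda^{2\beta-1}\|L_K^{-\beta}\frho\|_\rho^2}{n}+\frac{\Risk(\frho)}{\lambda n}\Bigg],
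\end{align*}
where the expectation is over $S$ and $k$.
\end{theorem}

The other guarantees of \citet{JunCO19} follow in a few lines, given in the Appendix. The first is their Theorem~2, without its hypothesis that $K_n$ is invertible. The second is their Corollary~1.

\begin{theorem}
\label{thm:zero}
Under the same assumptions, if $\beta=\frac12$ and $\Risk(\frho)=0$, then $\E[\Risk(f_{S,0})]\le\|L_K^{-1/2}\frho\|_\rho^2/n$.
\end{theorem}

\begin{cor}
\label{cor:rates}
Under the assumptions of Theorem~\ref{thm:main}, $\lambda$ can be chosen so that the expected excess risk is
\begin{itemize}
\item[(i)] $O\big(\min\big((\Risk(\frho)/n)^{\frac{2\beta}{2\beta+1}}+n^{-2\beta},\ n^{-\frac{2\beta}{2\beta+b}}\big)\big)$, if $b>0$;
\item[(ii)] $O\big(\frac Dn\ln(1+\frac nD)\big)$ with $D=\Tr[L_K^0]$, if $b=0$ and $\beta=\frac12$.
\end{itemize}
\end{cor}

\subsection{Proof of Theorem~\ref{thm:main}}

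Put $a=\lambda n$ and $M_t=(I+K_t/a)^{-1}$. For \emph{any} vector of labels $\bz\in\R^t$, the optimal value of the ridge objective is
\begin{equation}
\label{eq:Q}
Q_t(\bz):=\min_{f\in\HK}\ a\|f\|^2+\sum_{i=1}^t(f(\bx_i)-z_i)^2=\bz^\top M_t\bz~.
\end{equation}
Indeed, let $\br=M_t\bz$ and $f=\frac1a\sum_ir_iK(\bx_i,\cdot)$. The residuals of $f$ are $\bz-K_t\br/a=\br$. So, the gradient of the convex objective at $f$ is $2af-2\sum_ir_iK(\bx_i,\cdot)=0$, and its value there is $\br^\top K_t\br/a+\br^\top\br=\br^\top\bz$. With the true labels, the minimizer in \eqref{eq:Q} is the function $f_t$ of Algorithm~\ref{alg:ktr}. For $t=0$ we have $Q_0=0$ and $f_0=0$.

\begin{lemma}
\label{lemma:value}
Let $(\bx_i,z_i)_{i\le t}$ be i.i.d., with $\bx_i\sim\rho_\fX$ and $\E[z_i\mid\bx_i]=u(\bx_i)$, where $u=\sum_ju_j\Phi_j\in\Ltworho$. Let $\sigma^2=\E[(z_1-u(\bx_1))^2]<\infty$. Then
\[
\frac1t\,\E[Q_t(\bz)]\le\sigma^2+\sum_j\frac{a\,u_j^2}{a+t\lambda_j}~.
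\]
\end{lemma}
\begin{proof}
In \eqref{eq:Q}, try the fixed function $g=\sum_j\frac{t\lambda_j}{a+t\lambda_j}u_j\Phi_j$. It belongs to $\HK$, because $\|g\|^2=\sum_j\frac{t^2\lambda_j}{(a+t\lambda_j)^2}u_j^2\le\frac ta\|u\|_\rho^2$. This gives
\[
\frac1t\,\E[Q_t(\bz)]\le\sigma^2+\|g-u\|_\rho^2+\frac at\|g\|^2
=\sigma^2+\sum_j\frac{a^2+at\lambda_j}{(a+t\lambda_j)^2}\,u_j^2~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell_t=(f_{t-1}(\bx_t)-y_t)^2$ and $w_t=(M_t)_{tt}=Q_t(0,\dots,0,1)$. In \eqref{eq:Q}, use $\|f\|\ge|f(\bx_t)|$ for a lower bound and $f=0$ for an upper bound, to get
\begin{equation}
\label{eq:w}
\frac a{a+1}=\min_{s\in\R}\ as^2+(s-1)^2\ \le\ w_t\ \le\ 1~.
\end{equation}

\emph{Varying the last label.}
By \eqref{eq:Q}, the map $s\mapsto Q_t(y_1,\dots,y_{t-1},s)$ is a parabola with leading coefficient $w_t$. Dropping the last square in \eqref{eq:Q} shows that it is never below $Q_{t-1}(y_1,\dots,y_{t-1})$. Taking $f=f_{t-1}$ shows that it attains this value at $s=f_{t-1}(\bx_t)$. We have found its vertex, so
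\[
Q_t(y_1,\dots,y_t)=Q_{t-1}(y_1,\dots,y_{t-1})+w_t\ell_t~.
\]
Sum over $t$, apply Lemma~\ref{lemma:value} with $u=\frho$, and use $\frac\lambda{\lambda+\lambda_j}\le\min(1,\lambda/\lambda_j)\le(\lambda/\lambda_j)^{2\beta}$:
\begin{equation}
\label{eq:fit}
\frac1n\sum_{t=1}^n\E[w_t\ell_t]=\frac1n\,\E[Q_n(y_1,\dots,y_n)]
\le\Risk(\frho)+\sum_j\frac{\lambda c_j^2}{\lambda+\lambda_j}
\le\Risk(\frho)+\lambda^{2\beta}\|L_K^{-\beta}\frho\|_\rho^2=:A~.
\end{equation}

\emph{Eigenfunctions as labels.}
Let $\bphi_j=(\Phi_j(\bx_1),\dots,\Phi_j(\bx_t))^\top$. By \eqref{eq:mercer}, $K_t=\sum_j\lambda_j\bphi_j\bphi_j^\top$, and therefore
\begin{equation}
\label{eq:trace}
\Tr[I-M_t]=\frac1a\Tr[M_tK_t]=\frac1a\sum_j\lambda_j\,Q_t(\bphi_j)~.
\end{equation}
The samples are exchangeable, so all the diagonal entries of $M_t$ have the same mean, and the left side has expectation $t\,\E[1-w_t]$. The terms on the right are non-negative, and Lemma~\ref{lemma:value} applies to each with $u=\Phi_j$ and $\sigma=0$. Hence $\E[1-w_t]\le\sum_j\frac{\lambda_j}{a+t\lambda_j}$, and
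\begin{equation}
\label{eq:capacity}
\sum_{t=1}^n\E[1-w_t]\le\sum_j\int_0^n\frac{\lambda_j\,ds}{a+s\lambda_j}=\sum_j\ln\left(1+\frac{\lambda_j}\lambda\right)~.
\end{equation}

\emph{Conclusion.}
Let $\ell_t'=(T^Y(f_{t-1}(\bx_t))-y_t)^2$. Since $(\bx_t,y_t)$ is independent of $f_{t-1}$, we have $\E[\Risk(f_{S,\lambda})]=\frac1n\sum_{t=1}^n\E[\ell_t']$. From $\ell_t'\le\min(\ell_t,4Y^2)$ and \eqref{eq:w}, we have both
\[
\ell_t'\le w_t\ell_t+4Y^2(1-w_t)\qquad\text{and}\qquad\ell_t'\le\left(1+\frac1a\right)w_t\ell_t~.
\]
Averaging each of these with \eqref{eq:fit} and \eqref{eq:capacity} gives
\begin{equation}
\label{eq:final}
\E[\Risk(f_{S,\lambda})]\le A+\min\left[\frac{4Y^2}n\sum_j\ln\left(1+\frac{\lambda_j}\lambda\right),\ \frac A{\lambda n}\right]~.
\end{equation}
It remains to bound each logarithm. For $v=\lambda_j/\lambda\le1/\lambda$, the number $\ln(1+v)$ is at most $v$ and at most $\ln(1+1/\lambda)$, hence at most $v^b\ln^{1-b}(1+1/\lambda)$. Also, $b\ln(1+v)\le\ln(1+v^b)\le v^b$, because $(1+v)^b\le1+v^b$. Substituting these two bounds and the value of $A$ in \eqref{eq:final} proves the theorem.
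\end{proof}

\section{Detailed Comparison with Previous Proofs}
\label{sec:rel}

The intermediate bounds above are known, and our contribution is the way they are derived. We describe the two closest lines of work, and then the other ideas that we use.

\paragraph{The original proof.}
From \citet{JunCO19} we keep the concluding step: the online-to-batch conversion \citep{CesaBianchiCG04}, the two bounds on the truncated loss, and the scalar bounds on the logarithm. The two bounds on the loss already appear in \citet[Section~4]{ZhdanovK13}. Table~\ref{tab:compare} shows what happens to the rest. Lemma~\ref{lemma:value} is the classical computation of the approximation error, which the original proof also needs. The saving comes from using it twice.

\begin{table}[h]
\centering
\begin{tabular}{p{0.60\linewidth}p{0.31\linewidth}}
\toprule
Ingredient in \citet{JunCO19} & In this paper\\
\midrule
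Identity for online KRR \citep[Theorem~1]{ZhdanovK13} & \eqref{eq:Q} and the vertex of a parabola\\
Approximation error \citep[Proposition~8.5]{CuckerZ07} & Lemma~\ref{lemma:value}\\
Jensen's inequality for the log-determinant of operators on $\HK$ & Lemma~\ref{lemma:value} again, through \eqref{eq:trace}\\
Determinant formula \citep[Lemma~3]{ZhdanovK13} & not needed\\
Spectra of covariance operators \citep[Propositions~8, 9]{RosascoBV10} & not needed\\
\bottomrule
\end{tabular}
\caption{The ingredients of the original proof and their replacements.}
\label{tab:compare}
\end{table}

The equality $\sum_tw_t\ell_t=Q_n(y_1,\dots,y_n)$ is the identity of \citet{ZhdanovK13}, whose linear case is implicit in \citet{AzouryW01}. Zhdanov and Kalnishkan give two proofs, one through the likelihood of a Gaussian process and one through prediction with expert advice. They express the weight $w_t$ by the predictive variance given the first $t-1$ points, and these variances multiply to a determinant. We never compute that expression. The parabola presents $w_t$ as a diagonal entry of $M_t$, which is the form in which its mean is easy to bound.

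\paragraph{Leave-one-out proofs.}
The quantity $1-w_t$ is the ridge leverage score of $\bx_t$ among the first $t$ points. Turning its mean into a trace by exchangeability is a standard step of leave-one-out arguments, and we borrow it from them. Such arguments were used by \citet{ForsterW02} for a corrected least squares estimator, by \citet{MourtadaVZ21} for truncated least squares, by \citet{MourtadaR22} for well-specified ridge regression, and by \citet[Section~3.3]{MourtadaVZ23} for improper variants of ridge regression. In particular, our bound on $\E[1-w_t]$ is essentially contained in the proof of Lemma~2 of \citet{MourtadaR22}. Related spectral bounds for Gaussian processes go back to \citet{OpperV99}.

These leave-one-out analyses have the advantage of treating estimators trained on the whole sample. As a route to Theorem~\ref{thm:main}, however, they use more and give less. \citet{MourtadaR22} rely on the Sherman--Morrison formula and on the concavity of $C\mapsto\Tr[(C+\lambda I)^{-1}C]$, both of which we avoid. Moreover, leave-one-out compares $\ell_t$ with the squared training residual $w_t^2\ell_t$, rather than with $w_t\ell_t$. The extra factor $w_t$ turns $4Y^2$ into $8Y^2$ and squares the factor $1+\frac1{\lambda n}$. These two losses can be seen in \citet[Theorem~1]{MourtadaVZ21} and \citet[Theorem~1]{MourtadaR22}, respectively.

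\paragraph{Other antecedents.}
Formula \eqref{eq:Q} is classical. That a point labeled with its own prediction leaves the ridge solution unchanged is the leave-one-out lemma of \citet{CravenW79}. The optimal value is treated as a quadratic function of the next label in the last-step min-max method of \citet{Forster99}. Finally, \citet{SimonDKD21} sum the performance of KRR over a basis of target functions to obtain a conservation law, which is close in spirit to \eqref{eq:trace}. We have not seen \eqref{eq:trace} used to derive the capacity term of a risk bound from the bound on the approximation error.

\section{Discussion and Open Problems}
\label{sec:conc}

We have derived the full guarantee for KTR$^3$ from the optimal value of the ridge objective. The argument also explains why the regime $2\beta+b<1$, in which the tuned $\lambda$ is much smaller than $1/n$, causes no difficulty. Empirical and population quantities are compared only in Lemma~\ref{lemma:value}, and a minimum is at most the value at a fixed function no matter how small $\lambda$ is.

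The proof shares the limits of the theorem. It bounds the risk only in expectation, it uses bounded labels in the concluding step, and it uses $\beta\le\frac12$ in \eqref{eq:fit}. The random index $k$ is what makes the increments of $Q_t$ telescope. It would be interesting to know whether an equally short argument gives a bound that holds with high probability, possibly for a modified algorithm.

\appendix

\section{Proof of Theorem~\ref{thm:zero}}

Fix $S$ and $t\ge1$, and let $\by=(y_1,\dots,y_t)^\top$. For $\lambda>0$, the proof of \eqref{eq:Q} shows that $f_t=\sum_i\alpha_iK(\bx_i,\cdot)$ with $\balpha=(K_t+\lambda nI)^{-1}\by$. The component of $\balpha$ in the null space of $K_t$ contributes a function of norm zero. The remaining component tends to $K_t^+\by$ as $\lambda\to0$, where $K_t^+$ is the pseudoinverse. Hence $f_t$ converges pointwise to $\sum_i(K_t^+\by)_iK(\bx_i,\cdot)$, the least squares solution of minimum norm. Also, $f_0=0$ for every $\lambda\ge0$.

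The truncated losses lie in $[0,4Y^2]$. So, bounded convergence and Theorem~\ref{thm:main} give
\[
\E[\Risk(f_{S,0})]=\lim_{\lambda\to0}\E[\Risk(f_{S,\lambda})]
\le\lim_{\lambda\to0}\left(\lambda+\frac1n\right)\|L_K^{-1/2}\frho\|_\rho^2
=\frac{\|L_K^{-1/2}\frho\|_\rho^2}n~.
\]

\section{Proof of Corollary~\ref{cor:rates}}

Write $B=\|L_K^{-\beta}\frho\|_\rho^2$.

For (i), the first bound in Theorem~\ref{thm:main} with $\lambda=n^{-1/(2\beta+b)}$ gives an excess risk of at most $(B+4Y^2\Tr[L_K^b]/b)\,n^{-2\beta/(2\beta+b)}$. The second bound with $\lambda=\max\big(1/n,(\Risk(\frho)/n)^{1/(2\beta+1)}\big)$ gives at most $(2B+1)\lambda^{2\beta}$. Take the better of the two choices.

For (ii), use \eqref{eq:final} with $\lambda=1/n$. There are $D$ positive eigenvalues and their sum is at most $1$. By concavity of the logarithm, the excess risk is at most $\frac Bn+\frac{4Y^2D}n\ln(1+\frac nD)$.

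\end{document}
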